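# On the Computational Cost of Selection and Aggregation for Online Model Selection with Decentralized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online model selection among $K$ kernels when the data are spread over $M$ clients, each of which can evaluate $B$ features in each of $T$ rounds. Let $Q$ be the number of evaluations available per kernel, which is $MBT/K$ with collaboration and $BT/K$ without it. For convex Lipschitz losses we show that

(i) algorithms that *select* one kernel for each prediction have minimax regret $\tilde\Theta(MT\min\{1,T^{-1/2}+B^{-1/2}+Q^{-1/4}\})$;

(ii) for algorithms that may *aggregate* kernels, $Q^{-1/4}$ is replaced by $Q^{-1/2}$;

(iii) aggregating polylogarithmically many kernels gives no polynomial gain, and the rate $Q^{-1/2}$ requires about $Q$ of them.

Thus selecting a kernel is polynomially more expensive than predicting as well as the best one. For $K\le T$, only selection makes collaboration necessary. Offline, naming an $\varepsilon$-optimal kernel takes $\tilde\Omega(K/\varepsilon^4)$ evaluations, while finding an $\varepsilon$-optimal predictor takes $\tilde O(K/\varepsilon^2+1/\varepsilon^4)$. The main tool is a moment-matching argument that withstands adaptive queries.

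## 1 Introduction

Online model selection asks a learner to predict almost as well as the best of $K$ hypothesis spaces. Li, Wu, Xu and King [1] studied it with data decentralized over $M$ clients and asked when the clients must collaborate. They found that collaboration does not improve the worst-case regret if every client can evaluate all $K$ spaces, and that it does if a client can evaluate only $o(K)$ of them.

Their main application is online multi-kernel learning (OMKL), where a single space is already expensive. With $D$ random features per kernel, their regret bound contains the term $MT/\sqrt D$. Regret $\tilde O(M\sqrt T)$ therefore takes about $T$ features per kernel, or $KT$ features per round for a client working alone.

The lower bound in [1] concerns spaces that cost one operation each, so it accounts only for the factor $K$. Lower bounds for one kernel [2] account only for the factor $T$. Neither says whether the product must be paid. A learner might screen the kernels with cheap tests and train only the winner, and would then have little need for other clients.

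**Question 1.** *How much computation does it take to select a kernel? Is this cost, and with it the need for collaboration, inherent in predicting as well as the best kernel?*

### 1.1 Main Results

Call an algorithm *$k$-sparse* if each prediction uses at most $k$ kernels. Selection is the case $k=1$, and unrestricted aggregation is the case $k=K$.

1. **Lower bounds on the regret.** Every selection algorithm has regret $\tilde\Omega(MT\min\{1,Q^{-1/4}\})$ (Theorem 3). This holds for i.i.d. data, unlimited communication, and arbitrary predictors built on the selected kernel. Hence no screening procedure avoids the product cost. We also prove lower bounds for every $k$, and for the square loss.
2. **An upper bound for every sparsity level.** We give a $k$-sparse algorithm whose dependence on $Q$ is $Q^{-1/2}+(kQ)^{-1/4}$ (Theorem 2). Up to logarithmic factors, it is optimal at $k=1$ and at $k=K$, and it reaches $Q^{-1/2}$ with the smallest possible $k$.
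3. **An answer to Question 1.** Selection needs collaboration once $K\gg B/T+T/B$. Prediction needs it only once $K\gg B+T$ (Section 5.2). The gap between the two tasks persists offline (Theorem 4).

**Table 1.** Features per round and client needed for regret $\tilde O(M\sqrt T)$, up to logarithmic factors. The previous lower bounds were proved in related cost models.

| | Noncooperative | Cooperative |
|---|---|---|
| Previous upper bounds [1, 3] | $KT$ | $T+KT/M$ |
| Previous lower bounds [1, 2] | $T+K$ | – |
| **Selection (tight)** | $KT$ | $T+KT/M$ |
| **Aggregation (tight)** | $T+K$ | $T+K/M$ |

### 1.2 Technical Challenges

The first challenge is to hide a useful kernel. If the other kernels are pure noise, a correlation test finds it with $\varepsilon^{-2}$ evaluations per kernel. We construct useless kernels that match the useful one in logarithmically many moments. Standard moment matching assumes independent observations, whereas our learner chooses both examples and features adaptively. We replace one example at a time, write the likelihood ratio as a polynomial in that example's latent variable, and control it on a complex circle with a potential function.

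The second challenge is to compete with a kernel without ever finding out how good it is. We divide a boosting chain into slots and place each kernel in a few random slots. A slot that makes little progress certifies that none of its kernels beats the chain. A kernel that obtains no certificate is given twice as many places.

## 2 Related Work

**Online kernel selection.** Raker [3] and the federated algorithms of [4, 5] evaluate every kernel in every round. Li and Liao [6] select one kernel per round and obtain regret $\tilde O(\sqrt{KT}+T/\sqrt B)$. They also proved a lower bound of order $\sqrt T+T/\sqrt B$ for budgeted algorithms [2].

FOMD-OMS [1] trains $J$ kernels per round and client, and predicts with one of them. With $B/J$ features per kernel, its leading terms are $M\sqrt T+\sqrt{MKT/J}+MT\sqrt{J/B}$. Theorem 3 shows that, for the best $J$, these terms are optimal among selection algorithms. For a single space with full gradients, collaboration does not help [7].

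**Selection and aggregation.** Under the square loss, mixtures are statistically better than selectors [8], and a mixture of two models suffices [9]. Our separation is computational. It occurs for the absolute loss, where the two have the same rate given enough computation, and two kernels do not suffice. Offline selection under a computational budget was studied in [10]. For linear regression with known covariance, the best risk can be estimated from far fewer samples than are needed to attain it [11]. Theorem 4 rules out a comparable worst-case saving in feature evaluations.

**Techniques.** Moment matching goes back to [12, 13]. Our algorithm uses online Frank–Wolfe boosting [14], Fixed Share [15] and learning with limited advice [16]. The doubling of weights is in the spirit of Clarkson's algorithm [17]. The feature groups of Section 4.2 follow Levin's work investment strategy [18], and the dyadic episodes resemble those of [19, 20].

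## 3 Preliminaries and Problem Setting

### 3.1 Notations

Let $[n]=\{1,\dots,n\}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ln(2KMTB/\delta)$, where $\delta$ is the failure probability when there is one. Total variation distance is written $\mathrm{TV}$, and information is measured in nats.

An array $z=(z_t^{(j)})$ is indexed by rounds and clients. A function $f$ is identified with the array $f(\mathbf x_t^{(j)})$. For an interval $I$ of rounds, which will be clear from the context, let
$$L(z)=\frac1M\sum_{t\in I}\sum_{j=1}^M\ell\big(z_t^{(j)},y_t^{(j)}\big),\qquad \langle g,z\rangle=\frac1M\sum_{t\in I}\sum_{j=1}^M g_t^{(j)}z_t^{(j)}.$$

### 3.2 Distributed OMKL

Kernel $i$ is $\kappa_i(\mathbf x,\mathbf x')=\mathbb E_{\omega\sim\mu_i}[\varphi_i(\mathbf x,\omega)\varphi_i(\mathbf x',\omega)]$, where $|\varphi_i|\le1$ and $\mu_i$ can be sampled [21]. The unit ball of its reproducing kernel Hilbert space is
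$$\mathcal F_i=\big\{\mathbf x\mapsto\mathbb E_{\omega\sim\mu_i}[\alpha(\omega)\varphi_i(\mathbf x,\omega)]:\ \mathbb E[\alpha^2]\le1\big\}.$$
The spaces in [1] are the subsets with $|\alpha|\le1$. Our lower bounds use comparators from these subsets, so all results hold under either definition.

The loss is convex and 1-Lipschitz in its first argument on $[-1,1]$. It is $\beta$-smooth if its derivative is $\beta$-Lipschitz there. The examples are fixed in advance. In round $t$, client $j$ receives $\mathbf x_t^{(j)}$, predicts $\hat y_t^{(j)}$, and then sees $y_t^{(j)}$. With $I=[T]$, the regret is
$$\mathrm{Reg}=M\Big(L(\hat y)-\min_{i\in[K]}\inf_{f\in\mathcal F_i}L(f)\Big).$$

### 3.3 Computational Constraints

**Definition 1.** An algorithm has *budget $B$* if each client accesses its current and past instances only by evaluating features $\varphi_i(\mathbf x,\omega)$, at most $B$ times per round. It is *$k$-sparse* if, before predicting, each client evaluates features of at most $k$ kernels on its current instance.

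After predicting, a client may spend the rest of its budget on any kernels. So every algorithm that chooses a space from past data and predicts within it is 1-sparse, once its training is postponed until after the prediction.

Cooperative algorithms may communicate freely, and noncooperative algorithms do not communicate. We set $Q=MBT/K$ for the former and $Q=BT/K$ for the latter.

## 4 Sparse Federated Boosting

In this section we describe Sparse Federated Boosting (SFB) for a $\beta$-smooth loss, where $1\le\beta\le T$. Let $\Lambda=\lceil C\ln(2KMT/\delta)\rceil$ for a large absolute constant $C$. Fix an integer $\tau$ with
$$20\Lambda^{3/2}\sqrt T\le\tau\le T,$$
and let $S=\lfloor\log_2(T/\tau)\rfloor$.

SFB runs one process for each *scale* $H=2^s\tau$, $s=0,\dots,S$. The process divides time into consecutive *episodes* of length $H$ and uses the parameters
$$q=400\Lambda^3H/\tau^2\le1,\qquad \theta=\tau/(\beta H)\le1.$$

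### 4.1 Experts with Sampled Gains

Let $\mathrm{FS}(u,H)$ denote Fixed Share over $m$ experts with rate $\eta=\sqrt{\Lambda/(uH)}$, where $u\ge1$. It starts from the uniform distribution. In each round it draws $a_t\sim p_t$, receives gain estimates $\hat r_t$, and sets
$$p_{t+1}(a)=\Big(1-\frac1T\Big)\frac{p_t(a)\,\mathrm e^{\eta\hat r_t(a)}}{\sum_{a'}p_t(a')\,\mathrm e^{\eta\hat r_t(a')}}+\frac1{mT}.$$

**Lemma 1.** Let $4mT\le\mathrm e^\Lambda$. Suppose that the gains $r_t\in[-1,1]^m$ are independent of $a_t$ given the past. Suppose also that, given the past and $r_t$, each $\hat r_t(a)$ has mean $r_t(a)$, second moment at most $u$, and absolute value at most $u$. Then for any expert $a$ and any interval $I$ of length at most $H\le T$, with probability at least $1-4\mathrm e^{-\Lambda}$,
$$\sum_{t\in I}\big(r_t(a)-r_t(a_t)\big)\le10\sqrt{uH\Lambda}.$$

For $u=1/q$ this bound equals $\tau/(2\Lambda)$.

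### 4.2 A Linear Learner for One Kernel

A *linear learner* for kernel $i$ lives for one episode and faces an array $g$ with entries in $[-1,1]$. The gain of a function $a$ in round $t$ is $\frac1M\sum_jg_t^{(j)}a(\mathbf x_t^{(j)})$.

For $l=0,\dots,S$, the learner samples $2\Lambda^24^l$ features from $\mu_i$. Together with their negatives they form *group $l$*, of size $m_l=4\Lambda^24^l$. In each round, a copy of $\mathrm{FS}(m_l/q,H)$ draws a member of group $l$. A copy of $\mathrm{FS}(1/q,H)$ then chooses one of these $S+1$ draws as the output $h_t$.

In each round the learner *wakes up* with probability $q$, at a uniformly random client $j$. It then does two things for each group $l$.

- It evaluates one uniformly random member $a$ and gives it the estimate $(m_l/q)\,g_t^{(j)}a(\mathbf x_t^{(j)})$.
- It evaluates the group's current draw $a'$ and gives the group the estimate $g_t^{(j)}a'(\mathbf x_t^{(j)})/q$.

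All other estimates are zero. A wake-up costs at most $2\Lambda$ evaluations.

**Lemma 2.** Suppose that $g$ is independent of the sampled features. Except on an event of probability $\mathrm e^{-\Lambda}$, if the bounds of Lemma 1 hold for all the learner's experts, then over the episode
$$\langle g,h\rangle\ge\sup_{f\in\mathcal F_i}\langle g,f\rangle-4\tau.$$

### 4.3 Units and Slots

Assume first that $k\ge10\Lambda$, and set
$$D=\Big\lceil\frac{10\Lambda}{k\theta}\Big\rceil,\qquad\lambda=1-(1-\theta)^D,\qquad n=\Big\lceil\frac{4\Lambda}\lambda\Big\rceil.$$

**Units.** A *unit* of kernel $i$ consists of $D$ linear learners for that kernel, which wake up together. Different units wake up independently. Given an input array $z_0$, the unit forms
$$z_c=(1-\theta)z_{c-1}+\theta h_c,\qquad c=1,\dots,D,$$
and outputs $z_D$. Here $h_c$ is the output of the $c$-th learner, which faces $g=-\ell'(z_{c-1},y)$. These arrays are defined everywhere but computed only where needed. Note that $|z_D-z_0|\le2\lambda$.

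**Slots.** There are $n$ *slots* in series, and the first has input $0$. The units in a slot share the slot's input. A copy of $\mathrm{FS}(1/q,H)$ chooses the slot's output from the outputs of its units and the unchanged input. The gain of a unit is the client average of $(\ell(z_0,y)-\ell(z_D,y))/(2\lambda)$. It is estimated at the unit's wake-ups with importance weight $1/q$. The unchanged input has gain $0$.

**Weights.** At each scale, kernel $i$ has a weight $w_i$, initially $\Lambda$. At the start of an episode we create $w_i$ fresh units of kernel $i$ and put each in an independent uniformly random slot.

At the end of the episode, let $A_b$ be the loss $L$ of the output of slot $b$, with $A_0=L(0)$. Define
$$\Delta_b=A_b-A_n+(n-b)\lambda\tau/\Lambda+\tau.$$
Slot $b$ is *steep* if $\Delta_b<(1-\lambda)\Delta_{b-1}$. Kernel $i$ *fails* in the episode if all its units lie in steep slots.

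If $k<10\Lambda$, we instead use one slot, one unit per kernel, and $D=\lceil\Lambda/\theta\rceil$, with $\lambda$ defined from $D$ as above. No kernel is declared to fail.

**Algorithm 1 (SFB).** In each round:

1. At every scale where an episode begins, the server creates fresh units and slots.
2. The server makes all draws. It also draws a scale from a copy of $\mathrm{FS}(1,T)$. The gain of a scale with output $z$ is the client average of $\ell(0,y)-\ell(z,y)$.
3. Each client evaluates the drawn units of the drawn scale and predicts with the output of the last slot.
4. After seeing its label, each client evaluates the drawn units of the other scales, performs its wake-ups, and uploads the losses and estimates.
5. The server updates all copies of FS. Where an episode ends, it doubles the weight of every kernel that failed.

### 4.4 Regret Bounds and Complexity Analysis

**Theorem 1.** SFB is $k$-sparse. With probability at least $1-\delta$, it satisfies $\mathrm{Reg}\le42\Lambda^2M\tau$, and in every round each client evaluates
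$$\tilde O\left(\frac{\beta T}\tau+\frac{KT}{M\tau^2}\Big(1+\frac{\beta T}{k\tau}\Big)\right)$$
features.

Smoothing the loss and tuning $\tau$ gives the following bound.

**Theorem 2 (Upper Bound).** For every $k\in[K]$, in both the cooperative and the noncooperative setting, there is a $k$-sparse algorithm with budget $B$ such that, with probability at least $1-\delta$,
$$\mathrm{Reg}=\tilde O\Big(MT\min\big\{1,\ T^{-1/2}+B^{-1/2}+Q^{-1/2}+(kQ)^{-1/4}\big\}\Big).$$
If the loss is 1-smooth, then $B^{-1/2}$ and $(kQ)^{-1/4}$ can be replaced by $B^{-1}$ and $(kQ)^{-1/3}$.

## 5 The Cost of Selection

### 5.1 Lower Bounds

We use linear kernels on disjoint blocks of attributes. An instance is $\mathbf x\in[-1,1]^{K\times d}$, the measure $\mu_i$ is uniform on $[d]$, and $\varphi_i(\mathbf x,c)=x_{i,c}$. Evaluating a feature means reading one input entry, so the bounds also apply to running time.

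**Theorem 3 (Lower Bounds).** In each part below, there is a dimension $d$ such that every $k$-sparse algorithm with budget $B$ satisfies the bound for i.i.d. data from some distribution. The one exception is the term $T^{-1/2}$, for which all clients receive the same i.i.d. sequence.

(i) Let $\ell(z,y)=|z-y|$. In both the cooperative and the noncooperative setting,
$$\mathbb E[\mathrm{Reg}]=\tilde\Omega\Big(MT\min\big\{1,\ T^{-1/2}+B^{-1/2}+Q^{-1/2}+k^{-1/6}Q^{-1/3}+k^{-1}Q^{-1/4}\big\}\Big).$$

(ii) Let $\ell(z,y)=(z-y)^2/4$, $Q=MBT/K$ and $k\le\sqrt Q$. With probability at least $1/2$,
$$\mathrm{Reg}\ge\tilde\Omega\big(MT\,k^{-1/5}Q^{-2/5}\big)-2M\sqrt T.$$

The proof reduces the problem to a single block. A *source* draws a hidden parameter once and then generates i.i.d. *rows* $X\in[-1,1]^d$.

**Definition 2.** A null source and a planted source form an *$(\varepsilon,\iota,N)$-hard pair* if the following hold.

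- **(H1)** Under the planted source, some $\alpha\in\{\pm1\}^d$ determined by the hidden parameter satisfies $\mathbb E|\alpha^\top X/d-\varepsilon|\le\varepsilon/50$.
- **(H2)** Under the null source, for every value of the hidden parameter, an independent uniform sign $\sigma$ has mutual information at most $\iota$ with $\sigma X$.
- **(H3)** For every tester that adaptively reads at most $N$ entries of the rows, the transcripts under the two sources are within $1/10$ in total variation.

**Lemma 3.** Suppose that there is an $(\varepsilon,\iota,N)$-hard pair with $N\ge10Q$ and $\varepsilon\le1/2$.

(a) If $k\iota\le1/200$, then in the setting of Theorem 3(i), some distribution forces $\mathbb E[\mathrm{Reg}]\ge MT\varepsilon/3$.

(b) If $k\iota\le\varepsilon/10$, then in the setting of Theorem 3(ii), some distribution forces $\mathrm{Reg}\ge MT\varepsilon/8-2M\sqrt T$ with probability at least $1/2$.

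The next lemma gives the fourth-root rate.

**Lemma 4.** Let $N\ge4$ be an integer and let $p=\lceil\log_2(20N)\rceil$. There is an $(\varepsilon,\frac1{200k},N)$-hard pair with
$$\varepsilon=\frac{(64N)^{-1/4}}{10200\,k\,p^4}.$$

A different construction is stronger when $k$ is large.

**Lemma 5.** Let $r\ge1$ be an integer, let $0<\gamma\le r^{-1/2}$, and let $d=\lceil10^5/\gamma^2\rceil$. There is a hard pair with
$$\varepsilon=\frac\gamma{\sqrt{3\pi\ln d}},\qquad\iota=20\gamma^2r,\qquad N=\frac{\sqrt r}{100\gamma^2\ln(2d)}.$$

### 5.2 Answers to Question 1

We consider the minimax expected regret in the worst case over kernels and convex Lipschitz losses. Theorem 2 with $\delta=1/T$ and Theorem 3(i) determine it in two cases. Logarithmic factors are ignored below.

**Case 1: selection ($k=1$).** The minimax regret is
$$MT\min\{1,\ T^{-1/2}+B^{-1/2}+Q^{-1/4}\}.$$
Without collaboration, the last term dominates exactly when $K\gg B/T+T/B$. In that range, collaboration among sufficiently many clients beats every noncooperative algorithm.

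**Case 2: aggregation ($k=K$).** Here $(KQ)^{-1/4}\le T^{-1/2}+B^{-1/2}$, so the minimax regret is
$$MT\min\{1,\ T^{-1/2}+B^{-1/2}+Q^{-1/2}\}.$$
Collaboration is unnecessary unless $K\gg B+T$.

For example, let $B=T$ and $K\le T$. Selection has regret $M\sqrt T\,K^{1/4}$ without collaboration and $M\sqrt T\,(1+K/M)^{1/4}$ with it. Aggregation attains $M\sqrt T$ with no communication. This is consistent with the lower bound of [1], whose spaces can be evaluated exactly and therefore have no term $B^{-1/2}$.

**Between the two cases.** Let $1\le Q\le\min\{B,T\}$, so that the terms involving $Q$ dominate. The rate $Q^{-1/4}$ is optimal if and only if $k=\tilde O(1)$. The rate $Q^{-1/2}$ is attainable if and only if $k=\tilde\Omega(Q)$.

**The square loss.** The separation does not depend on nonsmoothness. For one client to have regret $\tilde O(\sqrt T)$ with probability $3/4$, selection needs $B=\tilde\Omega(KT^{1/4})$. For aggregation, $B=\tilde O(K+\sqrt T)$ suffices.

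## 6 Application to Offline Model Selection

Let the examples be i.i.d., and let $R_i=\inf_{f\in\mathcal F_i}\mathbb E[\ell(f(\mathbf x),y)]$. A procedure may draw any number of examples. Its cost is its worst-case number of feature evaluations, and it must succeed with probability $3/4$.

**Theorem 4.** Let $K\ge2$ and let $\varepsilon$ be sufficiently small.

(i) For the absolute loss and the kernels of Section 5.1, finding an index $i$ with $R_i\le\min_{i'}R_{i'}+\varepsilon$ costs $\tilde\Omega(K/\varepsilon^4)$.

(ii) For any kernels and loss as in Section 3.2, finding a predictor with risk at most $\min_iR_i+\varepsilon$ costs $\tilde O(K/\varepsilon^2+1/\varepsilon^4)$.

So for $K\le\varepsilon^{-2}$, matching the best kernel costs about as much as training one kernel, while naming it costs as much as training all of them.

## 7 Conclusion

We have determined, up to logarithmic factors, the minimax regret of kernel selection and of kernel aggregation under a computational budget, with and without collaboration. The product of the number of kernels and the cost per kernel is unavoidable for selection and avoidable for prediction.

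Our bounds do not match for intermediate $k$, or for selection under the square loss. The upper bound assumes that the examples are fixed in advance, and its logarithmic factors are large. The lower bounds are worst-case over kernels, and structured families such as Gaussian kernels of different widths may be easier.

## A Proof of Lemma 1

If $\eta u>1$, the claimed bound exceeds $10H$ and is trivial. So assume $\eta u\le1$.

We use $\mathrm e^x\le1+x+x^2$ for $|x|\le1$, together with $p_t(a)\ge1/(mT)$ and $(1-1/T)^T\ge1/4$. Telescoping $\ln p_t(a)$ over $I$ gives
$$\sum_{t\in I}\hat r_t(a)\le\frac\Lambda\eta+\sum_{t\in I}p_t^\top\hat r_t+\sum_{t\in I}\eta\,p_t^\top\hat r_t^2.\tag{1}$$

Let $\mathbb E_t$ condition on the past and $r_t$. If $|Y_t|\le u$ and $\mathbb E_tY_t^2\le u$, then $\mathbb E_t\mathrm e^{\eta Y_t}\le\exp(\eta\mathbb E_tY_t+\eta^2u)$. Hence, with probability at least $1-\mathrm e^{-\Lambda}$,
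$$\sum_{t\in I}(Y_t-\mathbb E_tY_t)\le\Lambda/\eta+\eta uH=2\sqrt{uH\Lambda}.$$
This applies to $-\hat r_t(a)$, to $p_t^\top\hat r_t$, to $-r_t(a_t)$, and to $\eta\,p_t^\top\hat r_t^2$. The last variable lies in $[0,u]$ and has mean at most $\eta u\le1$. Substituting the four bounds into (1) gives the constant $1+4\cdot2+1=10$. ∎

## B Proof of Lemma 2

Let $G(\omega)=\langle g,\varphi_i(\cdot,\omega)\rangle$. Then $\sup_{f\in\mathcal F_i}\langle g,f\rangle=\|G\|_2$, with the norm taken in $L_2(\mu_i)$. Put $a=\|G\|_2-2\tau$.

By Lemma 1, group $l$ has regret at most $2^l\tau$, and the choice among groups has regret at most $\tau$. It therefore suffices to find a group whose draws gain at least $a-\tau$. If $a<0$, group $0$ does, because it is closed under negation.

Let $a\ge0$ and $Y=(|G|-a)_+$. Then $\|Y\|_2\ge\|G\|_2-a=2\tau$ and $Y\le H<2^{S+1}\tau$. Therefore
$$4\tau^2\le\mathbb EY^2\le\tau^2+\sum_{l=0}^S4^{l+1}\tau^2\,\mathbb P[Y>2^l\tau].$$
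Since $S+1\le\Lambda$, some $l$ satisfies $\mathbb P[Y>2^l\tau]\ge4^{-l}/(2\Lambda)$. Group $l$ misses all such features with probability at most $\mathrm e^{-\Lambda}$. Otherwise one of its members gains more than $a+2^l\tau$, so its draws gain at least $a$. ∎

## C Proof of Theorem 1

### C.1 Sparsity

Let $k\ge10\Lambda$. Then $\lambda\ge1-\mathrm e^{-10\Lambda/k}\ge5\Lambda/k$, so $n\le5\Lambda/\lambda\le k$. A prediction uses at most one unit per slot, so SFB is $k$-sparse. For $k<10\Lambda$ there is only one slot.

For $k\ge10\Lambda$ we also have $\theta D\le2$, which gives $\lambda\ge\theta D/3$. Thus, for every $k$,
$$nD\le15\Lambda/\theta,\qquad D\le1+10\Lambda^2/(k\theta).\tag{2}$$

### C.2 The good event

The gains of each copy of FS are independent of its own current draw. Within an episode, the array $g$ faced by a linear learner depends only on the examples, the earlier slots, the earlier learners of its unit, and the unit's wake-ups. It is therefore independent of the learner's own features, and Lemmas 1 and 2 apply.

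We require their conclusions for all learners, experts and intervals. We also require the two events of failure probability $\mathrm e^{-\Lambda}$ identified in C.4 and C.6. Until the first violation, the number of units is bounded by (6) below. So only $(2KMT)^{O(1)}$ events are involved, and for large $C$ they all hold with probability at least $1-\delta$.

### C.3 One episode

Fix $f\in\mathcal F_i$ and a unit of kernel $i$. By smoothness, Lemma 2 and convexity, as in [14],
$$\begin{aligned}L(z_c)&\le L(z_{c-1})-\theta\langle g,h_c-z_{c-1}\rangle+2\beta\theta^2H\\&\le L(z_{c-1})-\theta\langle g,f-z_{c-1}\rangle+6\theta\tau\\&\le(1-\theta)L(z_{c-1})+\theta\big(L(f)+6\tau\big).\end{aligned}$$
Hence $L(z_D)\le(1-\lambda)L(z_0)+\lambda(L(f)+6\tau)$.

By Lemma 1, a slot loses at most $\lambda\tau/\Lambda$ more than its best expert. Therefore
$$A_b\le A_{b-1}+\lambda\tau/\Lambda\quad\text{for every }b,\tag{3}$$
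$$A_b\le(1-\lambda)A_{b-1}+\lambda\big(L(f)+7\tau\big)\quad\text{if slot $b$ has a unit of kernel }i.\tag{4}$$
We claim that
$$A_n\le L(f)+13\tau\quad\text{if kernel $i$ does not fail.}\tag{5}$$

For $k<10\Lambda$, this follows from (4), because $1-\lambda\le\mathrm e^{-\Lambda}\le\tau/H$ and $|A_0-L(f)|\le H$. For $k\ge10\Lambda$, take a slot $b$ that has a unit of kernel $i$ and is not steep. Then
$$\lambda\big(A_{b-1}-L(f)-7\tau\big)\le A_{b-1}-A_b\le\Delta_{b-1}-\Delta_b\le\lambda\Delta_{b-1}\le\lambda\big(A_{b-1}-A_n+6\tau\big),$$
which is (5).

### C.4 Few kernels fail

Let $k\ge10\Lambda$. By (3), the sequence $\Delta_b$ is nonincreasing, from $\Delta_0\le8T$ to $\Delta_n=\tau$. So at most $\ln(8T)/\lambda\le n/4$ slots are steep.

Fix a set of at most $n/4$ slots. Let $W$ be the total weight of the kernels whose units all lie in this set. The placements are independent, and $w_i\ge\Lambda\ge\log_2K$. Hence
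$$\mathbb E\,2^W\le\prod_i\big(1+2^{w_i}4^{-w_i}\big)\le\mathrm e.$$
A union bound over the at most $2^n$ sets shows that $W\le2n$ for all of them, except with probability $\mathrm e\,2^{-n}\le\mathrm e^{-\Lambda}$. This covers the set of steep slots, however it depends on the placement.

So the kernels that fail in an episode have total weight at most $2n$. It follows that, at all times,
$$\sum_iw_i\le K\Lambda+2nT/H.\tag{6}$$
Moreover, a kernel of weight above $2n$ cannot fail. Each kernel therefore fails at most $\Lambda$ times per scale.

### C.5 Combining the scales

Fix $i$ and $f\in\mathcal F_i$. The binary expansion of $\lfloor T/\tau\rfloor$ partitions $[T]$ into at most $\Lambda$ complete episodes and a remainder shorter than $\tau$. Whenever kernel $i$ fails in a piece longer than $\tau$, replace that piece by its two halves, which are episodes of the next smaller scale. There are at most $\Lambda^2$ such splits, and so at most $3\Lambda^2$ pieces.

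On a piece of length at most $\tau$, we have $L(\hat y)-L(f)\le2\tau$. On every other piece, (5) holds at the scale of that piece, and the choice among scales adds at most $10\sqrt{T\Lambda}\le\tau$. Summing gives $\mathrm{Reg}\le3\Lambda^2\cdot14\tau M$.

### C.6 Counting evaluations

At one scale, the drawn units cost a client at most $nD$ evaluations. A wake-up of a unit costs at most $2\Lambda D$. The number of wake-ups at a client in a round is binomial, with mean at most $(K\Lambda+2nT/H)q/M$. It exceeds twice its mean plus $\Lambda$ with probability at most $\mathrm e^{-\Lambda}$.

The cost of one scale is therefore $\tilde O(nDT/H+KDq/M)$. Substitute (2) and the values of $q$ and $\theta$, and sum over the at most $\Lambda$ scales. ∎

## D Proof of Theorem 2

Write $\varepsilon=\tau/T$. Up to logarithmic factors, Theorem 1 gives regret $MT\varepsilon$ within budget $B$ as soon as
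$$\varepsilon\ge\max\big\{T^{-1/2},\ \beta/B,\ Q^{-1/2},\ (\beta/(kQ))^{1/3}\big\}.$$
Taking $\beta=1$ proves the smooth case.

For a general loss, extend it to a convex 1-Lipschitz function on $\mathbb R$ and run SFB on its Moreau envelope with $\beta=1/\varepsilon$. The envelope is convex, 1-Lipschitz, $\beta$-smooth, and within $\varepsilon/2$ of the loss. The two conditions involving $\beta$ become $\varepsilon\ge B^{-1/2}$ and $\varepsilon\ge(kQ)^{-1/4}$.

If no admissible $\tau\le T$ exists, predict $0$, which has regret at most $MT$. If the budget is about to be exceeded, which happens only outside the good event, predict $0$ from then on. In the noncooperative setting, each client runs the algorithm with $M=1$ and failure probability $\delta/M$. ∎

## E Proof of Lemma 3

Each block has its own independent source. An example consists of a fresh uniform sign $\sigma$ and, in block $i$, the vector $\sigma X_i$, where $X_i$ is a fresh row of source $i$. The label is $\varepsilon\sigma$ in (a) and $\sigma$ in (b). Examples are generated independently across rounds and clients.

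Under $\mathbb P_0$ all sources are null. Under $\mathbb P_h$, source $h$ is planted and the others are null. We average over a uniform $h\in[K]$ and over the hidden parameters. A bound on this average implies the same bound for some fixed distribution.

**Null blocks are useless.** Under $\mathbb P_0$, condition on the hidden parameters, the algorithm's randomness and all other examples. A prediction then depends on at most $k$ adaptively chosen blocks of the current instance. Each block is the output of a symmetric channel with input $\sigma$, whose capacity is at most $\iota$ by (H2). By the chain rule, these blocks carry information at most $k\iota$ about $\sigma$. By Pinsker's inequality, the posterior mean $\bar\sigma$ of $\sigma$ satisfies
$$\mathbb E_0[\bar\sigma^2]\le2k\iota.\tag{7}$$

**The planted block goes unnoticed.** The algorithm reads at most $KQ$ entries, so it reads at most $K/10$ blocks more than $N$ times. Stop it just before it exceeds $N$ reads of block $h$. The stopped algorithm is a tester as in (H3), since it can simulate the signs and the other blocks. So the full transcripts, including labels and predictions, satisfy
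$$\frac1K\sum_h\mathrm{TV}(\mathbb P_0,\mathbb P_h)\le\frac1{10}+\frac1K\sum_h\mathbb P_0[\text{block $h$ is read more than $N$ times}]\le\frac15.\tag{8}$$

**Proof of (a).** Clipping predictions to $[-\varepsilon,\varepsilon]$ does not increase the loss, which then equals $\varepsilon-\sigma\hat y$. Let $Z\in[-1,1]$ be the average of $\sigma\hat y/\varepsilon$ over all examples.

By (7), $\mathbb E_0Z\le1/10$. By (8), $\frac1K\sum_h\mathbb E_hZ\le1/10+2/5=1/2$. So the algorithm's expected loss is at least $MT\varepsilon/2$. By (H1), the comparator $f(\mathbf x)=\alpha^\top\mathbf x_h/d$ has expected loss at most $MT\varepsilon/50$.

For a noncooperative algorithm, apply this argument to each client with $Q=BT/K$ and add the results. The average over $h$ and the comparator are common to all clients.

**Proof of (b).** Clip predictions to $[-1,1]$. The gain over predicting $0$ is $(2\sigma\hat y-\hat y^2)/4\in[-3/4,1/4]$. Under $\mathbb P_0$, its mean given the hidden parameters and the earlier rounds is at most $k\iota/2\le\varepsilon/20$, by (7). Apply Azuma's inequality to the client averages. The total gain is at most $MT\varepsilon/20+2M\sqrt T$, except with probability $\mathrm e^{-8}$. By (8), the same holds under $\mathbb P_h$, except with average probability $\mathrm e^{-8}+1/5$.

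The comparator gains $(2F-F^2)/4$, where $F=\alpha^\top X_h/d$. This expression is 1-Lipschitz in $F\in[-1,1]$ and is at least $3\varepsilon/8$ at $F=\varepsilon$. By (H1) and Markov's inequality, the average of $|F-\varepsilon|$ is at most $\varepsilon/5$ with probability at least $9/10$. Since $3/8-1/5-1/20=1/8$, the claim follows. ∎

## F Proof of Lemma 4

Let
$$\gamma=(64N)^{-1/4}\le\frac14,\qquad a=\frac1{10200\,k\,p^4},\qquad s=\sqrt{\frac a{50p^4}}.$$
Then $\varepsilon=a\gamma$ and $a\le s\le1$.

### F.1 Two laws with matching moments

Let $\nu$ be the law on $\{\pm s\}$ with mean $a$. Markov's polynomial inequality states that $\|P'\|_\infty\le p^2\|P\|_\infty$ on $[-1,1]$ for polynomials of degree at most $p$. Applying it twice and expanding $P$ around $a$ gives
$$\Big|P(a)-\int P\,\mathrm d\nu\Big|\le\tfrac12\|P''\|_\infty s^2\le\tfrac a{100}\|P\|_\infty.$$

By the Hahn–Banach and Riesz theorems, this functional is represented on such polynomials by a signed measure $\eta_+-\eta_-$ on $[-1,1]$ of total variation norm at most $a/100$. The functional vanishes on constants, so $\eta_+$ and $\eta_-$ have the same mass $\rho\le a/200$. The probability measures
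$$\nu_1=\frac{\delta_a+\eta_-}{1+\rho},\qquad\nu_0=\frac{\nu+\eta_+}{1+\rho}$$
therefore have the same moments up to order $p$. Here $\delta_a$ is the point mass at $a$.

### F.2 The sources

Let $d=\lceil10^4/\varepsilon^2\rceil$. The hidden parameter is a uniform $v\in\{\pm1\}^d$. Each row has a latent value $u$, drawn from $\nu_1$ for the planted source and from $\nu_0$ for the null source. Its entries are independent signs with means $\gamma uv_c$.

For (H1), take $\alpha=v$. Then
$$\mathbb E|v^\top X/d-\varepsilon|\le d^{-1/2}+\gamma\,\mathbb E_{\nu_1}|u-a|\le\varepsilon/100+2\gamma\rho\le\varepsilon/50.$$

For (H2), note that the law of $\sigma X$ depends on $\sigma$ only through $\sigma u$. Reveal also whether $u$ came from $\nu$. If it did, the sign of $\sigma u$ is a copy of $\sigma$ with bias $a/s$, and carries information at most $a^2/s^2$. The other case has probability at most $\rho$. The total information is at most $a^2/s^2+\rho\le51p^4a=1/(200k)$.

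### F.3 Adaptive reads

We may assume that the tester is deterministic and never repeats a read. Number the rows in the order in which they are first read. There are at most $N$ of them. We change their latent laws from $\nu_0$ to $\nu_1$ one row at a time. Since $N2^{1-p}\le1/10$, it suffices to show that each change moves the transcript by at most $2^{1-p}$ in total variation.

Call the row being changed *special*, and condition on the latent values of all other rows. Let $\mathbb P_*$ be the law of the transcript when the special row has latent value $0$.

Given $v$, the probability of a transcript is a product over its reads. So under $\mathbb P_*$ the posterior of $v$ is a product measure. Let $m_c$ be the posterior mean of $v_c$. Let $\mathcal A$ be the set of columns read in the special row, and let $x_c$ be the answers there. If the special row has latent value $u$, the likelihood ratio of the transcript with respect to $\mathbb P_*$ is the polynomial
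$$R(u)=\prod_{c\in\mathcal A}(1+\gamma u\,m_cx_c).$$

Fix a complex number $w$ with $|w|=2$. Along the run of the tester, track the potential
$$\Phi=\prod_{c\in\mathcal A}|1+\gamma w\,m_cx_c|^2\ \prod_{c\notin\mathcal A}(1+4\gamma^2m_c^2).$$
Initially $\Phi=1$, and always $|R(w)|^2\le\Phi$. Under $\mathbb P_*$ there are two kinds of reads.

*A read of column $c$ in the special row.* The answer is a uniform sign, and no posterior mean changes. The new factor for $c$ has expectation $1+4\gamma^2m_c^2$, which is the old factor. So $\Phi$ is unchanged in expectation.

*A read of column $c$ in another row.* Let that row have latent value $u'$, and let the answer be $x$. Only $m_c$ changes, and its increment is
$$\frac{\gamma u'x\,(1-m_c^2)}{1+\gamma u'x\,m_c}.$$
This increment has conditional mean zero and absolute value at most $2\gamma$. Whether or not $c\in\mathcal A$, the factor for $c$ is a quadratic in $m_c$ with leading coefficient $4\gamma^2$. Its expectation therefore increases by at most $16\gamma^4$. The factor is at least $(1-2\gamma)^2\ge1/4$. So the conditional expectation of $\Phi$ grows by a factor of at most $1+64\gamma^4=1+1/N$.

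After at most $N$ reads, $\mathbb E_*|R(w)|^2\le\mathrm e$. Hence $\mathbb E_*|R(w)|\le2$ on the whole circle $|w|=2$. Write $R(u)=\sum_lR_lu^l$. Cauchy's formula gives $\mathbb E_*|R_l|\le2\cdot2^{-l}$.

The moments of $\nu_0$ and $\nu_1$ agree up to order $p$, and all higher moments differ by at most $2$. The total variation distance is thus
$$\frac12\,\mathbb E_*\Big|\int R\,\mathrm d(\nu_1-\nu_0)\Big|\le\sum_{l>p}\mathbb E_*|R_l|\le2^{1-p}.$$
This proves (H3). ∎

## G Proof of Lemma 5

Choose $V\in\mathbb R^{d\times r}$ with unit rows whose pairwise inner products are at most $\chi=\sqrt{4\ln(2d)/r}$ in absolute value. By Hoeffding's inequality, random entries $\pm r^{-1/2}$ achieve this with positive probability. Write $\Sigma=VV^\top=I+E$, so that every entry of $E$ is at most $\chi$ in absolute value.

The hidden parameter is $v\in\mathbb R^d$. For the planted source, $v\sim\mathcal N(0,I_d)$. For the null source, $v=Vw$, where $w\sim\mathcal N(0,I_r)$ is conditioned on $\|w\|^2\le40r$. With $b=\sqrt{6\ln d}$, a row is
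$$X=\mathrm{clip}_{[-1,1]}\big((\gamma v+V\xi+\zeta)/b\big),$$
where $\xi\sim\mathcal N(0,I_r)$ and $\zeta\sim\mathcal N(0,I_d)$ are fresh.

**(H1).** Take $\alpha=\mathrm{sign}(v)$, and note that $b\varepsilon=\gamma\sqrt{2/\pi}$. Without clipping, $b(\alpha^\top X/d-\varepsilon)$ is a sum of three centered terms, each with second moment at most $1/d$. Each entry of $\gamma v+V\xi+\zeta$ is Gaussian with variance at most $3$. Clipping it at $\pm b$ changes it by at most $(6/b)\mathrm e^{-b^2/6}\le d^{-1/2}$ in expectation. The total error is at most $4/(b\sqrt d)\le\varepsilon/50$.

**(H2).** Under the null source, $\sigma X$ is a function of $\gamma\sigma w+\sigma\xi$ and of $\sigma\zeta$. The vectors $\sigma\xi$ and $\sigma\zeta$ are standard Gaussians independent of $\sigma$. So the information is at most $\gamma^2\|w\|^2/2\le20\gamma^2r$.

**(H3).** Give the tester all the vectors $\xi$ and the unclipped entries. A read of column $c$ then returns $\gamma v_c$ plus fresh standard Gaussian noise. Removing the conditioning on $w$ costs at most $1/40$ in total variation. It remains to compare the priors $\mathcal N(0,I)$ and $\mathcal N(0,\Sigma)$.

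At any time, let $\Gamma$ be the diagonal matrix whose entry $c$ is $\gamma^2$ times the number of reads of column $c$. Let $o_c$ be $\gamma$ times the sum of the answers in that column. The planted and null posterior means, $m$ and $m'$, satisfy
$$(I+\Gamma)m=o,\qquad(I+\Sigma\Gamma)m'=\Sigma o.$$
It follows that
$$(I+\Gamma)(m'-m)=Em-E\Gamma(m'-m).$$
Since $\chi\operatorname{tr}\Gamma\le\chi\gamma^2N\le1/2$, we obtain $\|m'-m\|_\infty\le2\|Em\|_\infty$.

Under the planted law, each read changes one coordinate of $m$ by a conditionally centered Gaussian of variance at most $\gamma^2$. Each coordinate of $Em$ is therefore sub-Gaussian with variance proxy $\chi^2\gamma^2N$. Hence
$$\mathbb E\|Em\|_\infty^2\le4\chi^2\gamma^2N\ln(2d).$$

Under the two laws, the next answer is Gaussian with mean $\gamma m_c$ or $\gamma m'_c$, and with variance in $[1,1+\gamma^2]$. The relative entropy between these two Gaussians is at most $\gamma^2(m_c-m_c')^2/2+\gamma^4/2$. By the chain rule, the relative entropy between the transcripts is at most
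$$8\chi^2\gamma^4N^2\ln(2d)+\gamma^4N/2\le0.005.$$
Pinsker's inequality bounds the total variation distance by $1/20$. Adding $1/40$ proves (H3). ∎

## H Proof of Theorem 3

For (i), it suffices to prove the bound for each term separately.

**The term $T^{-1/2}$.** As in [1, 7], give all clients the all-ones instance and the same uniform label in $\{\pm1\}$. Any prediction has expected loss at least $1$. The constants $\pm1$ belong to $\mathcal F_1$, so Khintchine's inequality gives expected regret at least $M\sqrt{T/2}$.

**The term $B^{-1/2}$.** Let $d=2B$, let all entries be independent uniform signs, and let the label be the mean of block $1$. Some comparator has zero loss. At least $B$ entries of that block are unread at prediction time. By symmetry and Khintchine's inequality, each prediction has expected loss at least $1/\sqrt{8B}$.

**The term $Q^{-1/2}$.** Let the entries of a row be independent signs. They have mean $0$ for the null source and mean $\varepsilon=\min\{1/2,(500Q)^{-1/2}\}$ for the planted source. Each read contributes relative entropy at most $\varepsilon^2$. For $d\ge2500/\varepsilon^2$, this is an $(\varepsilon,0,10Q)$-hard pair, and Lemma 3(a) applies. This also settles the case $Q<1$, so assume $Q\ge1$ from now on.

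**The term $k^{-1}Q^{-1/4}$.** Apply Lemmas 4 and 3(a) with $N=\lceil10Q\rceil$.

**The term $k^{-1/6}Q^{-1/3}$.** For $k>Q$ it is dominated by $Q^{-1/2}$. Otherwise use Lemma 5 with $\gamma^2=1/(4000kr)$. Then $k\iota=1/200$ and $N=\tilde\Theta(kr^{3/2})$. The least $r$ with $N\ge10Q$ is $\tilde O((Q/k)^{2/3})$. Hence $\varepsilon=\tilde\Omega(k^{-1/6}Q^{-1/3})$, and Lemma 3(a) applies.

For (ii), use Lemma 5 with $\gamma=c_0/(kr\ln(2kr))$, where $c_0$ is a small absolute constant. Then $k\iota\le\varepsilon/10$ and $N=\tilde\Theta(k^2r^{5/2})$. Since $k^2\le Q$, the least $r$ with $N\ge10Q$ is $\tilde O((Q/k^2)^{2/5})$. Hence $\varepsilon=\tilde\Omega(k^{-1/5}Q^{-2/5})$, and Lemma 3(b) applies. ∎

## I Proof of Theorem 4

(i) Apply Lemma 4 with $k=1$. Choose $N=\tilde\Omega(\varepsilon^{-4})$ so that the resulting accuracy $\varepsilon'$ is at least $2\varepsilon$. Generate examples as in the proof of Lemma 3(a).

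Under $\mathbb P_h$ we have $R_h\le\varepsilon'/50$, because the calculation in F.2 holds for every $v$. By the argument for (7), $R_i\ge0.9\varepsilon'$ for all $i\ne h$. So $h$ is the only correct answer.

Under $\mathbb P_0$, the output equals a uniformly random $h$ with probability $1/K\le1/2$. If the procedure reads at most $KN/10$ entries, then (8) bounds its average success probability by $1/2+1/5<3/4$.

(ii) Apply Theorem 2 with $M=1$, $k=K$, $T=\tilde O(\varepsilon^{-2})$ and $B=\tilde O(\varepsilon^{-2}+K)$, chosen so that the regret is at most $T\varepsilon/2$ with probability $7/8$.

In each round, SFB predicts with a function $f_t$ that is fixed before the instance arrives. By convexity and the Azuma–Hoeffding inequality, with probability at least $7/8$ the average $\frac1T\sum_tf_t$ has risk at most
$$\min_iR_i+\mathrm{Reg}/T+O(T^{-1/2}).$$
The number of evaluations is $BT=\tilde O(K/\varepsilon^2+1/\varepsilon^4)$. ∎
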